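# Estimating delay and tardiness sensitivity from queue lengths when customers are learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers choose when to visit a single-server queue, and pay $\alpha$ per unit of waiting time and $\beta$ per unit of tardiness. Ravner and Wang estimate $\theta=\beta/(\alpha+\beta)$ from a few queue length observations per day, assuming that a Nash equilibrium is played independently every day. Their error after $n$ days is of order $n^{-1/2}$. We ask what the same observations reveal when customers are learning. Suppose that the running averages of the observations are posted, and that nearly all customers come at a time that looks best in the posted table. We prove that a maximum of Ravner and Wang's two-point estimators then has error of order $1/n$, with exponential tails. The result covers fictitious play and exponential weights. It requires neither convergence of play, nor independent customers, nor a Poisson population. For a Poisson population that is only known to have average regret $r_n$, the same estimator has error $O(n^{-1/2}+\sqrt{r_n})$. The square root is sharp, and randomizing the sampling times removes it.

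## 1 Introduction

Clinics, museums and government offices often publish a chart of their typical queue at each hour. Visitors consult the chart when deciding when to come, and their decisions produce the queues from which the next chart is computed. A manager who uses these records to study her visitors is therefore working with data to which they have already reacted.

We consider this situation in the model of Ravner and Wang (2021). A first-come first-served (FCFS) server with exponential service times opens at time zero each day. A customer who arrives at time $t$ and waits for $W$ time units pays $\alpha W+\beta(t+W)$. Her choice depends on the cost rates only through $\theta=\beta/(\alpha+\beta)\in(0,1)$. The manager knows the service rate but not $\theta$, and counts the queue at a few fixed times each day.

In a Nash equilibrium, all arrival times in use have the same expected cost. The mean queue length then decreases along a line whose slope reveals $\theta$. Ravner and Wang build a moment estimator on this identity, and prove consistency and asymptotic normality at rate $\sqrt n$.

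Their analysis requires the equilibrium to be played every day. The equilibrium solves a nonlinear system of differential equations, however, and customers may well rely on past queues instead. We ask whether $\theta$ can then still be recovered, and how accurately. It can, and customers who follow the chart turn out to be easier to measure than customers in equilibrium: the error falls from $n^{-1/2}$ to $n^{-1}$.

### 1.1 Literature review

Glazer and Hassin (1983) introduced the strategic choice of arrival times to a stochastic queue. Haviv (2013) and Juneja and Shimkin (2013) characterized the equilibrium with tardiness costs, and Haviv and Ravner (2021) survey the area. The closest work to ours is Ravner and Wang (2021), whose sampling scheme and two-point estimators we use.

Sakuma, Masuyama and Fukuda (2019) simulated learning customers in a discrete-time arrival game and observed behavior close to equilibrium. In the related deterministic bottleneck model, many natural day-to-day dynamics are unstable (Iryo, 2019; Bar-Gera, Boyles and Ravner, 2026). This motivates estimators that do not rely on convergence. Monotonicity of deterministic bottleneck costs was studied by Smith and Ghali (1990) and Lamotte and Geroliminis (2021). Lemma 4 below is a stochastic counterpart.

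Nekipelov, Syrgkanis and Tardos (2015) proposed replacing equilibrium by small regret in econometric inference, and Lomys and Magnolfi (2024) developed this approach further. These works use observed actions and produce set estimates. Here the actions are not recorded, and the parameter is point identified.

Our assumption on customers who follow a table is a quantitative form of the mean-based learning of Braverman et al. (2018). It includes fictitious play, which can fail to converge in general games (Shapley, 1964). Time averages are known to behave well in some cases where play does not, for example under replicator dynamics (Hofbauer and Sigmund, 1998) and under exponential weights in two-route congestion games (Chotibut et al., 2020). Our drift estimate is a variant of the argument of Hajek (1982). To our knowledge, the estimation of an arrival game with learning customers has not been studied.

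### 1.2 Outline of the methods and contribution

The error of a two-point estimator, multiplied by $n$, is proportional to the cumulative difference between the costs at two sampling times. In equilibrium this difference is a random walk. We show that customers who follow the table keep it tight.

The difficulty is that an abandoned arrival time need not become relatively cheaper, since its cost depends on where the customers go instead. We use the fact that a queue without arrivals drains at a decreasing expected rate. This forces the posted costs after time zero to be nearly unimodal. We then identify two times that remain nearly optimal on every day. One is time zero. The other is the best sampling time at which to arrive if everyone else comes at time zero. This gives Theorem 1, our main result.

Theorem 2 treats customers about whom only a regret bound is known. Its proof shows that the game is monotone, so that the equilibrium can serve as a comparison measure even if it is never played.

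Section 2 describes the queue, and Section 3 defines the estimator and the two behavioral assumptions. Section 4 states and proves the error bounds. Section 5 examines their sharpness. Section 6 treats arrivals before the opening and other ways of reading the table.

## 2 Preliminaries

We take the mean service time as the unit of time and divide costs by $\alpha+\beta$. The cost of a customer becomes $W+\theta t$. Customers may arrive in $[0,T]$, and simultaneous arrivals are served in random order. The sampling times are $0=t_0<t_1<\dots<t_m=T$.

The daily numbers of customers $N_1,N_2,\dots$ are i.i.d. copies of a variable $N$ with mean $\lambda>0$ and with $\mathbb E e^{aN}<\infty$ for some $a>0$. Service on day $l$ is generated by a unit-rate Poisson process $\Pi_l$. At each of its points one customer leaves, if any is present. Let $Q_l(t)$ be the number of customers in the system at time $t$, including those who arrive at $t$.

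Let $\mathcal F_n$ be the history of the first $n$ days, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. We assume that $N_{n+1}$, $\Pi_{n+1}$ and $\mathcal F_n$ are independent. Customers may coordinate and may watch the queue, but they cannot foresee service. That is, the increments of $\Pi_{n+1}$ after time $t$ are independent of the entire history up to time $t$ of day $n+1$.

We drop the day index when discussing a single day. Let $A$ count arrivals, and write $\Pi(t)=\Pi(0,t]$. Of the customers present at time $s$, exactly $(Q(s)-\Pi(s,t])^+$ remain at time $t>s$. Hence

$$
(Q(s)-\Pi(s,t])^+\le Q(t)\le (Q(s)-\Pi(s,t])^++A(s,t]. \tag{2.1}
$$

Also, $Q(t)\ge (A[0,t]-\Pi(t))^+$.

If everyone arrives at time zero, an additional customer who comes at $t>0$ instead of joining them changes her expected cost by

$$
h(t)=\mathbb E(N-\Pi(t))^++\theta t-\lambda/2 .
$$

Since $h'(t)=\theta-\mathbb P(N>\Pi(t))$ is strictly increasing, $h$ is strictly convex. Write $h_j=h(t_j)$, and let $J$ be the set of indices in $\{1,\dots,m\}$ that minimize $h_j$. It consists of one index or two adjacent indices. Our main result assumes that some sampling time is a profitable deviation:

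$$
\min_{1\le j\le m}h_j<0. \tag{2.2}
$$

For example, Ravner and Wang simulate a Poisson population with $\lambda=5$ and $\theta=1/11$. On their coarsest grid, $\{0,5,10,15,20\}$, we have $(h_1,\dots,h_4)\approx(-0.80,-1.43,-1.12,-0.68)$. Thus (2.2) holds and $J=\{2\}$.

For the results on regret we also need the equilibrium. Suppose that arrivals form a Poisson process with mean measure $\lambda F$, independent of $\Pi$, where $F$ is a distribution on $[0,T]$. Let $q_F(t)=\mathbb E Q(t)$ and $q_F(0-)=0$. The expected cost of arriving at $t$ is

$$
c_F(t)=\tfrac12\big(q_F(t-)+q_F(t)\big)+\theta t .
$$

Departures occur at rate one while the server is busy, so

$$
q_F(t)=\lambda F(t)-B_F(t), \tag{2.3}
$$

where $B_F(t)$ is the expected busy time in $[0,t]$.

We use the following result of Haviv (2013), summarized in Ravner and Wang (2021, Section 2). There is an equilibrium distribution $F_e$, meaning that $c_{F_e}$ equals a constant $c_e$ on the support of $F_e$ and is at least $c_e$ elsewhere. Unless everyone arrives at zero, $F_e$ consists of an atom $p_e>0$ at zero and a continuous density $f_e$ on an interval $[t_a,t_b]\subset(0,T]$. This density is positive on $[t_a,t_b)$.

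## 3 Estimation of $\theta$

### 3.1 The maximum estimator

Let $\hat q_n(t_j)=n^{-1}\sum_{l\le n}Q_l(t_j)$. The two-point estimators of Ravner and Wang with reference time zero are

$$
\hat\vartheta_n(t_j)=\frac{\hat q_n(0)/2-\hat q_n(t_j)}{t_j},\qquad 1\le j\le m .
$$

Their final estimator averages two-point estimators over an estimated support, determined by the earliest and latest increases of the queue ever observed. When customers learn, a single poor choice can enlarge that set permanently. We use instead

$$
\hat\theta_n=\max_{1\le j\le m}\hat\vartheta_n(t_j). \tag{3.1}
$$

This estimator needs no estimate of the support and no knowledge of how customers learn.

### 3.2 Customers who follow the posted table

Suppose that the averages $\hat q_n(t_j)$ are posted after day $n$. A customer converts them into *posted costs*

$$
\hat c_n(0)=\hat q_n(0)/2,\qquad \hat c_n(t_j)=\hat q_n(t_j)+\theta t_j\quad (j\ge1).
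$$

These are her expected costs, averaged over past days, of joining the opening crowd or of joining behind the customers counted at $t_j$.

Call $\{0\}$ window $0$, and call $(t_{j-1},t_j]$ window $j$. Customers judge window $j$ by $\hat c_n(t_j)$. Fix tolerances $\varepsilon_n\ge0$ such that $n\varepsilon_n$ is nondecreasing. Window $j$ is *rejected* on day $n+1$ if

$$
\hat c_n(t_j)>\min_{0\le i\le m}\hat c_n(t_i)+\varepsilon_n .
$$

No window is rejected on the first day. Let $V_{n+1}$ be the number of customers who arrive in rejected windows on day $n+1$. We say that the customers *follow the table with tolerance $(\varepsilon_n,\delta)$* if

$$
\mathbb E_nV_{n+1}\le\delta\qquad\text{for all } n. \tag{3.2}
$$

The choice among the other windows, and the arrival times within windows, are unrestricted. Two standard rules satisfy (3.2).

* Under *fictitious play*, everyone chooses a window of least posted cost. Then $\varepsilon_n=0$ and $V_n=0$.
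* Under *exponential weights* with rate $\eta>0$, each customer chooses window $j$ with probability proportional to $\exp(-\eta n\hat c_n(t_j))$. With $\varepsilon_n=b/n$ we get $\mathbb E_nV_{n+1}\le\lambda me^{-\eta b}$, which is below any given $\delta>0$ for a large enough constant $b$.

Since $\delta$ does not tend to zero, a small fixed share of the customers may ignore the table forever.

### 3.3 Customers with small regret

In the second model nothing needs to be posted. Given $\mathcal F_{l-1}$, the arrivals on day $l$ form a Poisson process with mean measure $\lambda F_l$, independent of $\Pi_l$. The distribution $F_l$ may be any function of the past. The *average regret* is

$$
r_n=\frac1n\sum_{l=1}^n\int c_{F_l}\,dF_l-\inf_{0\le t\le T}\frac1n\sum_{l=1}^nc_{F_l}(t).
$$

Equilibrium play has $r_n=0$, and we will see that $r_n\ge0$ always.

For this model we also consider randomized sampling. On day $l$ the manager draws an independent uniform variable $U_l$ on $[0,1]$, hidden from the customers. She observes the queue at time zero and at the times $t_j-U_l(t_j-t_{j-1})$, $j\ge1$. Let $\tilde q_{n,j}$ be the average of the observations in window $j$, and set

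$$
\tilde\theta_n=\max_{1\le j\le m}\frac{\hat q_n(0)/2-\tilde q_{n,j}}{(t_{j-1}+t_j)/2}.
$$

## 4 Asymptotic analysis

The two error bounds are as follows. Theorem 1 is proved in Sections 4.1 and 4.2, and Theorem 2 in Section 4.3.

**Theorem 1.** *Assume (2.2). There are constants $\delta,C>0$, depending only on $\theta$, the law of $N$ and the sampling times, with the following property. If the customers follow the table with tolerance $(\varepsilon_n,\delta)$, then for all $n\ge1$ and $x\ge0$,*

$$
\mathbb P\Big(|\hat\theta_n-\theta|>C\varepsilon_n+\frac xn\Big)\le Ce^{-x/C}. \tag{4.1}
$$

*If $J=\{j\}$, the same bound holds for the two-point estimator $\hat\vartheta_n(t_j)$.*

Under fictitious play, or exponential weights with any fixed rate, the root-mean-square error is therefore $O(1/n)$. By the Borel–Cantelli lemma the error is also $O(\log n/n)$ almost surely. In equilibrium, by contrast, $\hat\vartheta_n(t_j)$ is an average of nondegenerate i.i.d. variables, and its standard deviation is of order $n^{-1/2}$.

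**Theorem 2.** *Consider the model of Section 3.3. The following bounds hold with a constant $C$ that depends only on $\theta$, $\lambda$ and the sampling times.*

*(a) If $t_j\in[t_a,t_b)$ for some $j$, then $\mathbb E|\hat\theta_n-\theta|\le C\big(n^{-1/2}+\mathbb E\sqrt{r_n}\big)$.*

*(b) If $[t_{j-1},t_j]\subset[t_a,t_b)$ for some $j$, then $\mathbb E|\tilde\theta_n-\theta|\le C\big(n^{-1/2}+\mathbb E r_n\big)$.*

### 4.1 A drift lemma

In Sections 4.1 and 4.2, constants depend only on the quantities listed in Theorem 1. Put $b_n=n\varepsilon_n$ and $b_0=0$. Call an adapted process $X$ *controlled* if there are constants $u>0$ and $C\ge1$ such that

$$
\mathbb E e^{u(X_n-Cb_n)}\le C\qquad\text{for all }n\ge0.
$$

This bounds the upper tail only. By Jensen's inequality it remains true when $u$ is decreased. Positive multiples and finite maxima of controlled processes are controlled, and so are finite sums, by the Cauchy–Schwarz inequality. The sequence $b_n$ is controlled, as is any adapted process bounded above by a controlled one.

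**Lemma 3.** *Let $X$ be adapted, with $X_0=0$ and $|X_{n+1}-X_n|\le K(N_{n+1}+1)$ for a constant $K$. Suppose there are a controlled process $Y$ and a constant $\gamma>0$ such that*

$$
\mathbb E_n[X_{n+1}-X_n]\le-\gamma\quad\text{on the event }\{X_n>Y_n\}.
$$

*Then $X$ is controlled.*

*Proof.* Write $\xi=X_{n+1}-X_n$. We have $e^{u\xi}\le1+u\xi+u^2\xi^2e^{u|\xi|}/2$, and $N$ has an exponential moment. So for small enough $u>0$ there are constants $\rho<1$ and $K'$ such that $\mathbb E_ne^{u\xi}\le\rho$ on $\{X_n>Y_n\}$ and $\mathbb E_ne^{u\xi}\le K'$ everywhere. Take $u$ small enough that also $\mathbb Ee^{u(Y_n-Cb_n)}\le C$ for all $n$.

Let $z_n=\mathbb Ee^{u(X_n-Cb_n)}$. Splitting according to whether $X_n>Y_n$, and using $b_{n+1}\ge b_n$, gives $z_{n+1}\le\rho z_n+K'C$. Since $z_0=1$, it follows that $z_n\le1+K'C/(1-\rho)$. $\square$

### 4.2 The error under a posted table

*Proof of Theorem 1.* Let $S_j(n)=n\hat c_n(t_j)$ and $S_j(0)=0$. We usually omit the argument $n$. Then

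$$
n\big(\hat\vartheta_n(t_j)-\theta\big)=\frac{S_0-S_j}{t_j}, \tag{4.2}
$$

and window $j$ is rejected exactly when $S_j-S_i>b_n$ for some $i$.

Write $N$, $\Pi$, $V$ and $Q_j=Q(t_j)$ for the variables of day $n+1$. On that day $S_0$ increases by $Q_0/2$, and $S_j$ increases by $Q_j+\theta t_j$ for $j\ge1$. The *drift* of a process is the $\mathbb E_n$-expectation of its increment. Define

$$
R_j=(N-\Pi(t_j))^+,\qquad d_{ji}(k)=\min\{k,\Pi(t_j,t_i]\}\quad(j<i).
$$

Thus $R_j$ is the queue at $t_j$ if everyone comes at zero, and $\mathbb E_nR_j+\theta t_j=h_j+\lambda/2$. The function $d_{ji}$ is nondecreasing and 1-Lipschitz, and $d_{ji}(R_j)=R_j-R_i$. Inequality (2.1) reads

$$
d_{ji}(Q_j)-A(t_j,t_i]\le Q_j-Q_i\le d_{ji}(Q_j). \tag{4.3}
$$

We apply Lemma 3 in five steps. Each process considered starts at zero and has increments bounded by a constant times $N+1$. Each drift bound is a negative constant plus a multiple of $\delta$. There are finitely many such bounds, and we choose $\delta$ so that all of them are negative.

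*Step 1: $S_0-S_j$ is controlled for every $j\ge1$.*

If $S_0-S_j>b_n$, then window $0$ is rejected and $Q_0\le V$. The drift is at most $-\theta t_j+\delta/2$.

*Step 2: a rise in the posted costs continues at later times.*

Fix $2\le j<i\le m$, and put $\sigma=t_j-t_{j-1}$ and $\tau=t_i-t_j$. We claim that, for some constant $\kappa\in(0,1)$, the process

$$
X^{j,i}=(1-\kappa)\frac{S_j-S_{j-1}}{\sigma}-\frac{S_i-S_j}{\tau} \tag{4.4}
$$

is controlled. To choose $\kappa$, define

$$
\varphi(k)=\frac1\sigma\int_0^\sigma\mathbb P(\Pi(v)<k)\,dv,\qquad
\psi(k)=\frac1\tau\int_\sigma^{\sigma+\tau}\mathbb P(\Pi(v)<k)\,dv .
$$

If $k$ customers are present at $t_{j-1}$, these are their mean departure rates during $(t_{j-1},t_j]$ and $(t_j,t_i]$. We have $\varphi(0)=\psi(0)=0$, and $0<\psi(k)<\varphi(k)\le1$ for $k\ge1$. Choose an integer $L\ge1$ with $\mathbb P(N>L)\le\theta/2$, and let

$$
\kappa=1-\max_{1\le k\le L}\psi(k)/\varphi(k).
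$$

Then

$$
\psi(k)-(1-\kappa)\varphi(k)\le\kappa\mathbf 1\{k>L\}\qquad\text{for all }k\ge0. \tag{4.5}
$$

Suppose that $X^{j,i}_n>b_n(1/\sigma+1/\tau)$. Then $S_j-S_{j-1}>b_n$ or $S_j-S_i>b_n$, so window $j$ is rejected. Put

$$
Q_j^\circ=(Q_{j-1}-\Pi(t_{j-1},t_j])^+,\qquad Q_i^\circ=(Q_{j-1}-\Pi(t_{j-1},t_i])^+ .
$$

By (2.1), $Q_j\le Q_j^\circ+V$ and $Q_i\ge Q_i^\circ$. The increment of $X^{j,i}$ is therefore at most

$$
-\kappa\theta-(1-\kappa)\frac{Q_{j-1}-Q_j^\circ}{\sigma}+\frac{Q_j^\circ-Q_i^\circ}{\tau}+V\Big(\frac1\sigma+\frac1\tau\Big).
$$

Given $\mathcal F_n$ and $Q_{j-1}=k$, the two middle terms have total mean $\psi(k)-(1-\kappa)\varphi(k)$. By (4.5) and $Q_{j-1}\le N$, the drift is at most $-\kappa\theta/2+\delta(1/\sigma+1/\tau)$. This proves the claim.

*Step 3: $S_j-S_{j-1}$ is controlled for $2\le j\le\min J$.*

For each $i>j$, with the constants of Step 2, let

$$
Y^i=\frac{\sigma}{1-\kappa}\Big(X^{j,i}+\frac{b_n}{\tau}\Big).
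$$

This process is controlled. By (4.4), $S_j-S_{j-1}>Y^i$ implies $S_i-S_j>b_n$. Let $Y$ be the maximum of $b_n$ and all the $Y^i$.

If $S_j-S_{j-1}>Y$, then windows $j,\dots,m$ are all rejected. At least $N-V$ customers arrive by $t_{j-1}$, so $Q_{j-1}\ge R_{j-1}-V$. By (4.3),

$$
Q_j-Q_{j-1}\le V-d_{j-1,j}(Q_{j-1})\le 2V-d_{j-1,j}(R_{j-1})=2V+R_j-R_{j-1}.
$$

The drift is at most $h_j-h_{j-1}+2\delta$. Strict convexity of $h$ gives $h_j<h_{j-1}$, so Lemma 3 applies.

*Step 4: with $M=\min_{j\in J}S_j$, the process $M-S_i$ is controlled for every $i\ge1$.*

For $i<\min J$ this follows by summing the differences in Step 3. For $i\in J$ we have $M-S_i\le0$. Let $i>\max J$, and suppose that

$$
M-S_i>b_n+\max_{1\le k\le\max J}(M-S_k).
$$

The right side is controlled, and the inequality implies that windows $1,\dots,\max J$ are rejected.

Choose $j\in J$ with $S_j=M$ at the end of day $n$. The increment of $M$ is at most that of $S_j$. By (2.1) with $s=0$, we have $Q_j\le R_j+V$. Hence (4.3) gives

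$$
Q_j-Q_i\le d_{ji}(R_j)+V=R_j-R_i+V .
$$

The drift of $M-S_i$ is at most $h_j-h_i+\delta$, and $h_j<h_i$.

*Step 5: $M-S_0$ is controlled.*

Suppose that

$$
M-S_0>b_n+\max_{1\le i\le m}(M-S_i).
$$

The right side is controlled by Step 4, and every window other than $0$ is rejected. Choose $j\in J$ with $S_j=M$. Then $Q_0\ge N-V$ and $Q_j\le R_j+V$. The drift is at most $h_j+3\delta/2$, and $h_j<0$ by (2.2).

To conclude, (4.2) gives

$$
n(\hat\theta_n-\theta)=\max_{j\ge1}\frac{S_0-S_j}{t_j},\qquad
n(\theta-\hat\theta_n)\le\frac{(M-S_0)^+}{t_1}.
$$

These processes are controlled by Steps 1 and 5, and Markov's inequality yields (4.1). If $J=\{j\}$, the same two steps control both signs of (4.2). $\square$

### 4.3 The error under small regret

We first show that the arrival game is monotone.

**Lemma 4.** *For any distributions $F$ and $G$ on $[0,T]$,*

$$
\int(c_F-c_G)\,d(F-G)\ge0 .
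$$

*Proof.* Let $\nu=F-G$ and $G_u=G+u\nu$ for $0\le u\le1$. Call a point of $\Pi$ *wasted* if it finds the system empty. The wasted points cut $[0,T]$ into a finite collection $\mathcal I$ of intervals. Write $s\sim t$ if $s$ and $t$ lie in the same interval.

An extra arrival at $s$ raises the queue by one until the next wasted point of the original queue. From then on the two queues agree. For fixed $s$ and $t$, it therefore almost surely raises $Q(t)$ by $\mathbf 1\{s\le t,\ s\sim t\}$ and $Q(t-)$ by $\mathbf 1\{s<t,\ s\sim t\}$.

We now use the standard perturbation formula for Poisson processes. Given $N=k$, the arrival times are i.i.d. with law $G_u$. The $u$-derivative of $\mathbb E[Q(t)\mid N=k]$ is $k$ times the same expectation with one arrival time integrated against $\nu$. Since $\nu$ has total mass zero, we may subtract the queue length without that arrival. Summing with $k\mathbb P(N=k)=\lambda\mathbb P(N=k-1)$, and treating $Q(t-)$ in the same way, gives

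$$
\frac{d}{du}c_{G_u}(t)=\lambda\int\Big(\mathbf 1\{s<t\}+\tfrac12\mathbf 1\{s=t\}\Big)\mathbb P_{G_u}(s\sim t)\,\nu(ds).
$$

Termwise differentiation is justified by $Q\le N$. Integrating over $u$ and against $\nu(dt)$, and using the symmetry of $\sim$, we obtain

$$
\int(c_F-c_G)\,d\nu=\frac\lambda2\int_0^1\mathbb E_{G_u}\Big[\sum_{I\in\mathcal I}\nu(I)^2\Big]du\ge0. \qquad\square
$$

*Proof of Theorem 2.* Let $\bar c$ and $\bar q$ be the averages of $c_{F_l}$ and $q_{F_l}$ over $l\le n$. Put $g=\bar c-\inf\bar c\ge0$. By Lemma 4 and the equilibrium property,

$$
\int c_{F_l}\,d(F_l-F_e)\ge\int c_{F_e}\,d(F_l-F_e)\ge0 .
$$

Averaging over $l$ yields

$$
p_e\,g(0)+\int_{t_a}^{t_b}g(t)f_e(t)\,dt\le r_n. \tag{4.6}
$$

In particular, $r_n\ge0$ and $g(0)\le r_n/p_e$. All costs lie in $[0,\lambda+T]$, so also $r_n\le\lambda+T$.

(a) For $i\ge1$ let $g_i=\bar q(t_i)+\theta t_i-\inf\bar c$. Since $\bar q(t_i)\ge\bar q(t_i-)$, we have $g_i\ge g(t_i)\ge0$. Moreover,

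$$
\hat\vartheta_n(t_i)-\theta=\frac{g(0)-g_i}{t_i}+Z_{n,i}, \tag{4.7}
$$

where $Z_{n,i}$ is an average of $n$ martingale differences with bounded variances. Thus $\mathbb E\max_i|Z_{n,i}|\le Cn^{-1/2}$. For the index $j$ in the hypothesis,

$$
|\hat\theta_n-\theta|\le\frac{\max\{g(0),g_j\}}{t_1}+\max_i|Z_{n,i}| .
$$

It remains to bound $g_j$. By (2.3), $\bar q(t)+t$ is nondecreasing, so $g(t_j+v)\ge g_j-v$ for $v>0$. Choose $\ell,f_0>0$ such that $f_e\ge f_0$ on $[t_j,t_j+\ell]$. Then (4.6) gives

$$
r_n\ge f_0\int_0^\ell(g_j-v)^+\,dv\ge\frac{f_0}{2}\,g_j\min\{g_j,\ell\}.
$$

Since $r_n$ is bounded, both $g_j$ and $g(0)$ are at most $C\sqrt{r_n}$.

(b) The conditional mean of the observation in window $i$ on day $l$ is the average of $q_{F_l}$ over that window. Also, $q_{F_l}(t)=q_{F_l}(t-)$ for almost every $t$. Hence (4.7) holds for the $i$th term of $\tilde\theta_n$, with $t_i$ replaced by the midpoint of the window and $g_i$ by the average of $g$ over the window.

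On the window $j$ in the hypothesis, $f_e$ is bounded away from zero. So (4.6) gives $g_j\le Cr_n$, and we conclude as in (a). $\square$

## 5 Sharpness of the bounds

We first show that the term $\varepsilon_n$ in Theorem 1 is unavoidable, and that (2.2) is necessary apart from the case of equality. The estimators in Proposition 5 and Proposition 6(b) may use the complete queue length paths.

**Proposition 5.** *(a) Suppose that $\varepsilon_n$ is nonincreasing and $|\theta-\theta'|\le\varepsilon_n/T$. There are behaviors that follow the table with tolerance $(\varepsilon_n,0)$, under $\theta$ and under $\theta'$, for which the first $n$ days have the same law. Hence every estimator errs by at least $|\theta-\theta'|/2$ with probability at least $1/2$ under one of them.*

*(b) If $\min_{j\ge1}h_j>0$ and $\theta'>\theta$, then no estimator is consistent under fictitious play at both $\theta$ and $\theta'$.*

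*Proof.* Use the version of fictitious play in which everyone arrives at the earliest sampling time of least posted cost.

(a) Under both parameters, let customers use fictitious play for $\theta'$ during the first $n$ days, and for the true parameter afterwards. Replacing $\theta'$ by $\theta$ changes any difference of posted costs by at most $|\theta-\theta'|T\le\varepsilon_n$. So nobody enters a rejected window.

(b) As long as everyone arrives at zero, $S_j-S_0$ coincides with a random walk whose steps are $R_j+\theta t_j-N/2$, with mean $h_j>0$. These $m$ walks have almost surely finite infima. On a day with $\Pi(T)=0$, each of them increases by at least $\theta t_1$. By starting with enough such days, we see that with positive probability all the walks stay nonnegative forever. On this event everyone arrives at zero on every day, under both $\theta$ and $\theta'$, and the data are identical. $\square$

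In particular, the rate $1/n$ is minimax optimal for tolerances $\varepsilon_n=b/n$ with $b>0$. We make no such claim for exact fictitious play.

The next result shows that both powers of $r_n$ in Theorem 2 are correct.

**Proposition 6.** *(a) Under the hypothesis of Theorem 2(a), suppose that $t_b$ is not a sampling time. There is a constant $C$ such that, for all small $y>0$, some arrival distribution used every day gives $r_n\le Cy^2$ and $\lim_n\hat\theta_n\le\theta-y/C$ almost surely.*

*(b) If the equilibrium for $\theta'$ is used every day, its regret under $\theta$ is at most $|\theta-\theta'|T$. Hence no estimator can guarantee an error of smaller order than the regret allowed.*

*Proof.* (a) For each $t_j\in[t_a,t_b)$, move the mass that $F_e$ gives to $(t_j,t_j+y]$ to the point $t_j$. Call the resulting distribution $F^y$.

Couple the two queues by giving each customer the same exponential service requirement in both. The idle time in $[0,t]$ is $\sup_{0\le s\le t}(s-w(s))^+$, where $w(s)$ is the work that has arrived by time $s$. Advancing arrivals by at most $y$ changes this quantity by at most $y$. Some customer is moved only with probability $O(y)$, so $B_{F^y}-B_{F_e}=O(y^2)$ uniformly on $[0,T]$. By (2.3),

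$$
q_{F^y}(t)=q_{F_e}(t)+\lambda\big(F^y(t)-F_e(t)\big)+O(y^2). \tag{5.1}
$$

The middle term is nonnegative and $O(y)$. It and its left limit vanish outside the intervals $[t_j,t_j+y]$, which have $F^y$-mass $O(y)$. Since $F^y$ is carried by the support of $F_e$, we get

$$
\inf c_{F^y}\ge c_e-O(y^2),\qquad \int c_{F^y}\,dF^y\le c_e+O(y^2).
$$

This proves the regret bound.

The atom at zero is unchanged, so the strong law gives

$$
\hat\vartheta_n(t_j)-\theta\longrightarrow\frac{c_e-q_{F^y}(t_j)-\theta t_j}{t_j}.
$$

For $t_j\in[t_a,t_b)$ the limit is at most $-y/C$, by (5.1) and $f_e(t_j)>0$.

On $(0,t_a]$ and on $[t_b,T]$ there are almost surely no equilibrium arrivals, so $c_{F_e}$ is strictly convex on each interval, for the same reason as $h$. It attains its minimum $c_e$ at $t_a$ and at $t_b$. Hence $c_{F_e}(t_j)>c_e$ at all remaining positive sampling times. By (5.1), the corresponding limits stay below a negative constant as $y\to0$.

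(b) Replacing $\theta'$ by $\theta$ changes any difference of expected costs by at most $|\theta-\theta'|T$, while the law of the data stays the same. $\square$

Thus, if the regret is only known to be of order $n^{-1/2}$, the estimator $\hat\theta_n$ can have error of order $n^{-1/4}$. Randomized sampling attains the optimal order $n^{-1/2}$ with the same number of observations.

## 6 Extensions

Suppose first that customers may queue before the opening and are served in order of arrival. Add sampling times $t_{-p}<\dots<t_{-1}<0$. Window $j$ is now $(t_{j-1},t_j]$ for every $j$, with $t_{-p-1}=-\infty$. The posted cost is $\hat q_n(t_j)-(1-\theta)t_j$ for $j\le0$, and $\hat q_n(t_j)+\theta t_j$ for $j\ge0$. In this model a whole segment of the table becomes straight.

**Proposition 7.** *Let $j^*$ be the smallest minimizer of $h_j$ over $0\le j\le m$, and suppose that $j^*\ge1$. There are $\delta,C>0$ such that, under (3.2), every estimator*

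$$
\frac{\hat q_n(t_i)-\hat q_n(t_j)}{t_j-t_i},\qquad 0\le i<j\le j^*,
$$

*satisfies the bound (4.1).*

*Proof.* For $-p<j\le0$, the inequality $S_j-S_{j-1}>b_n$ means that window $j$ is rejected. The drift of this difference is then at most $\delta-(1-\theta)(t_j-t_{j-1})$, so it is controlled. The posted cost at zero now has the same form as the later ones, so Steps 2 and 3 apply to all $1\le j\le j^*$. Summing, $S_j-S_k$ is controlled whenever $k\le j\le j^*$.

Now let $0\le i<j\le j^*$. If

$$
S_i-S_j>b_n+\max_{k\le i}(S_i-S_k),
$$

then all windows up to $i$ are rejected, and $Q_i\le V$. The drift of $S_i-S_j$ is at most $\delta-\theta(t_j-t_i)$. Hence both $S_i-S_j$ and $S_j-S_i$ are controlled. The estimation error is $(S_i-S_j)/(n(t_j-t_i))$, and (4.1) follows. $\square$

Return now to the model without arrivals before the opening. Theorem 1 assumes that customers judge a window by the count at its end. They might instead interpolate between the later entries, or read them in some other way. A running maximum of the estimator handles such readings at the price of a logarithm, provided the table guides the choice between coming at zero and coming later.

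**Proposition 8.** *Assume (2.2), and let $D_n=\min_{j\ge1}\hat c_n(t_j)-\hat c_n(0)$. There are $\delta>0$ and $\rho\in(0,1)$ with the following property. Suppose that, given $\mathcal F_n$, the expected number of arrivals on day $n+1$*

* *at time zero is at most $\delta$ whenever $D_n<-\varepsilon_n$, and*
* *after time zero is at most $\delta$ whenever $D_n>\varepsilon_n$.*

*Then, almost surely,*

$$
\max_{\rho n\le l\le n}\hat\theta_l=\theta+O\Big(\varepsilon_n+\frac{\log n}{n}\Big).
$$

*Proof.* Step 1 uses only the first assumption. With the Borel–Cantelli lemma it gives $\hat\theta_l\le\theta+C(b_l+\log l)/l$ for all large $l$, almost surely. Since $b_l\le b_n$ for $l\le n$, the upper bound follows.

Fix $j\in J$. The drift of $S_j-S_0$ is always at most $\lambda+T$. When $D_l>\varepsilon_l$, the calculation of Step 5 bounds it by $h_j+3\delta/2$, which is at most $h_j/2<0$ for small $\delta$. If $D_l>\varepsilon_l$ for all $l\in[\rho n,n]$, the strong law for martingales gives

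$$
0<S_j(n)-S_0(n)\le n\Big(\rho(\lambda+T)+(1-\rho)\frac{h_j}{2}\Big)+o(n).
$$

For small $\rho$ this is impossible once $n$ is large. So some $l\in[\rho n,n]$ has $D_l\le\varepsilon_l$. For that day, (4.2) gives $\hat\theta_l\ge\theta-\varepsilon_l/t_1\ge\theta-\varepsilon_n/(\rho t_1)$. $\square$

## References

Bar-Gera, H., Boyles, S. D. and Ravner, L. (2026). Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831.

Braverman, M., Mao, J., Schneider, J. and Weinberg, S. M. (2018). Selling to a no-regret buyer. *Proceedings of the ACM Conference on Economics and Computation*.

Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2020). The route to chaos in routing games: when is price of anarchy too optimistic? *Advances in Neural Information Processing Systems* 33.

Glazer, A. and Hassin, R. (1983). ?/M/1: on the equilibrium distribution of customer arrivals. *European Journal of Operational Research* 13.

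Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.

Haviv, M. (2013). When to arrive at a queue with tardiness costs? *Performance Evaluation* 70.

Haviv, M. and Ravner, L. (2021). A survey of queueing systems with strategic timing of arrivals. *Queueing Systems* 99.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Iryo, T. (2019). Instability of departure time choice problem: a case with replicator dynamics. *Transportation Research Part B* 126.

Juneja, S. and Shimkin, N. (2013). The concert queueing game: strategic arrivals with waiting and tardiness costs. *Queueing Systems* 74.

Lamotte, R. and Geroliminis, N. (2021). Monotonicity in the trip scheduling problem. *Transportation Research Part B* 146.

Lomys, N. and Magnolfi, L. (2024). Estimation of games under no regret: structural econometrics for AI. CSEF Working Paper 739.

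Nekipelov, D., Syrgkanis, V. and Tardos, É. (2015). Econometrics for learning agents. *Proceedings of the ACM Conference on Economics and Computation*. arXiv:1505.00720.

Ravner, L. and Wang, J. (2021). Estimating customer delay and tardiness sensitivity from periodic queue length observations. arXiv:2105.06192.

Sakuma, Y., Masuyama, H. and Fukuda, E. (2019). A discrete-time single-server Poisson queueing game: equilibria simulated by an agent-based model. arXiv:1906.07326.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.

Smith, M. J. and Ghali, M. (1990). The dynamics of traffic assignment and traffic control: a theoretical study. *Transportation Research Part B* 24.
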